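# THE WORST-CASE COST OF LOW-ORDER INFERENCE FROM NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An in-context predictor has order $q$ if it is a sum of terms that each read all inputs and at most $q$ support labels. On clean parity with $N$ tasks, fixed order $q$ needs $\Theta(N^{1/q})$ supports at fixed risk. We determine how much of this gain survives for arbitrary priors on $N$ tasks with a common input law and bounded, possibly noisy labels. For fixed $q,k$ and $n$ supports with $n^k\ll N\ll n^{k+1}$, the worst-case excess over Bayes squared risk is asymptotically $\min\{1,k/q\}^2$, up to universal constant factors. When $k\le2$ or $q\le2k$, we identify the limit exactly. For odd $q$ and $\sqrt N\ll n\ll N$, it is $1/q^2$. Below that excess risk, order $q$ needs $\Theta(N)$ supports in the worst case, as additive prediction does. The lower bounds use parity with an unknown noise level. The upper bounds show that no family with the same task count is substantially harder.

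## 1 INTRODUCTION

A model that adapts from a labelled context must combine the labels it is given. Anonymous (2026) measures this requirement through spaces $\mathcal V_q$, whose terms may inspect every input but at most $q$ labels. For latent parity with $N=2^r$ tasks, Bayes prediction needs $O(r)$ supports and additive prediction needs $\Theta(N)$. Theorem 8 of that paper interpolates between them: at fixed order and fixed risk, $\mathcal V_q$ needs $\Theta(N^{1/q})$ supports. Each additional order improves the exponent, and the target risk affects only the constant.

This leaves open how strong such a benchmark can be. *Among all families of $N$ tasks, how much can be lost by restricting inference to order $q$?* An answer needs both a harder family and a predictor that works on families with no algebraic structure.

The harder family is parity with a noise level that varies between episodes. Multiplying several labels also multiplies their reliabilities, and a low-order predictor cannot accurately undo this distortion. The resulting approximation problem in one variable turns out to govern the worst case over all families. Our contributions are:

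- **An exponential barrier at every order.** With an unknown flip rate, parity requires $\Omega(2^r)$ supports at any fixed order $q$ and fixed excess risk below $1/q^2$. With an unknown erasure rate, the barrier holds below $1/(4q^4)$, while Gaussian elimination needs $O(r)$ supports (Proposition 6).
- **Exact worst-case risks.** For $n^k\ll N\ll n^{k+1}$ and $k\le2$, the limiting worst-case excess risk is the square of a Chebyshev approximation error. This gives the worst-case support requirement, up to constants, at every order up to six and every fixed excess risk other than the transition values (Theorem 3, Table 1).
- **A law for all fixed orders.** For every $k$, the same approximation error is correct up to universal constants. At fixed excess risk $\epsilon$, the worst-case support requirement is $N^{\Theta(1/(1+q\sqrt\epsilon))}$ (Corollary 4).

## 2 RELATED WORK

**Label interactions and dimension bounds.** The hierarchy, the latent-code family and the description of prediction by routes are due to Anonymous (2026). Its additive bound is related to dimension lower bounds for linear methods (Kamath et al., 2020). Limited independence on small sample spaces is constrained by the bound of Rao (1947) and realised by BCH codes (Alon et al., 1986). We use those codes to exclude short routes. Most of our results concern the regime where routes of length at most $q$ are plentiful, yet accurate prediction remains impossible.

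**Low-degree estimation.** Schramm & Wein (2022) bound the squared error of polynomial estimators in planted models. Kunisky (2020) proposes a mixture model, in which an algorithm branches on the data, as a challenge for low-degree methods. Here the coefficients depend arbitrarily on the inputs, and we maximise the excess risk over the entire model.

**Classical approximation.** Reducing to one variable and applying Markov's or Bernstein's inequality is the standard polynomial method (Paturi, 1992; Nisan & Szegedy, 1994). Turning a best approximation into a hard prior is also standard (Lepski et al., 1999). Our extremal problem concerns the incomplete polynomials of Lorentz (1977). The lower bounds combine these tools; the main technical contribution is the upper bound for arbitrary families.

**Overlapping projections.** That bound uses projections on overlapping tensor factors, which need not commute. Related overlaps obstruct simultaneous typicality in quantum information (Collins, 2026). We organise the projections by a generator of the form studied by Lindblad (1976) and use its usual expansion in jump times (Davies, 1976). All predictors are classical.

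## 3 THE COST OF RESTRICTING JOINT EVIDENCE

### 3.1 FINITE TASK FAMILIES

An *$N$-task family* consists of an input law, a prior on at most $N$ tasks, and a label distribution on $[-1,1]$ for each task and input. An episode draws a task $\tau$ and, independently, i.i.d. inputs $H=(X_1,\dots,X_n,X_*)$. Given these, the labels $Y_1,\dots,Y_n,Y_*$ are drawn independently, with means $a_\tau(X_i)$.

For a predictor $g(H,Y_{1:n})$, let $R(g)=\mathbb E(Y_*-g)^2$, and let $R^\star$ be the Bayes risk. Knowing the task gives risk $R^\circ=\mathbb E(Y_*-a_\tau(X_*))^2$. Then

$$R(g)-R^\circ=\mathbb E\big(g-a_\tau(X_*)\big)^2,\qquad 0\le R^\star-R^\circ\le\sqrt{32\log(2N)/n}.\tag{1}$$

The last inequality is the usual Hoeffding bound for least squares over $N$ candidates.

**Definition 1 (Worst-case interaction tail).** Following Anonymous (2026), let $\mathcal V_q$ be the closed span of square-integrable functions of $H$ and at most $q$ support labels. Write $R(\mathcal V_q)=\inf_{g\in\mathcal V_q}R(g)$, and define

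$$\mathsf G_q(N,n)=\sup_{N\text{-task families}}\big(R(\mathcal V_q)-R^\star\big).$$

The zero predictor shows that $\mathsf G_q\le1$.

### 3.2 A STAIRCASE OF RISKS

For integers $q\ge1$ and $k\ge0$, define

$$E_{q,k}=\min_{c}\ \max_{|x|\le1}\Big|x-\sum_{2k<j\le q}c_jx^j\Big|.\tag{2}$$

**Lemma 2 (Step heights).** *We have $E_{q,0}=0$, and $E_{q,1}=1/\bar q$, where $\bar q$ is the largest odd integer at most $q$. If $q\le2k$, then $E_{q,k}=1$. Otherwise $E_{q,k}\ge k/(3q)$.*

**Theorem 3 (Worst-case excess risk).** *Fix $q\ge1$ and $k\ge0$, and let $n\to\infty$.*

*(a) If $k\ge1$ and $N/n^k\to\infty$, then $\liminf\mathsf G_q(N,n)\ge E_{q,k}^2$. Sign labels suffice.*

*(b) If $N/n^{k+1}\to0$ and $k\le2$, then $\limsup\mathsf G_q(N,n)\le E_{q,k}^2$.*

*(c) If $N/n^{k+1}\to0$, then $\limsup\mathsf G_q(N,n)\le\min\{1,160k/q\}^2$.*

Thus, for $n^k\ll N\ll n^{k+1}$, the worst-case excess is within universal constant factors of $\min\{1,k/q\}^2$ in the limit. It converges to $E_{q,k}^2$ when $k\le2$ or $q\le2k$. The hypotheses contain no logarithmic factors, so the exact cases determine support requirements up to constants.

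Let $n_q(N,\epsilon)$ be the least $n_0$ such that $\mathsf G_q(N,n)\le\epsilon$ for all $n\ge n_0$.

**Corollary 4 (Support requirements).** *Fix $q$ and $\epsilon\in(0,1)$, and let $N\to\infty$. If $k\in\{1,2,3\}$ and $E_{q,k-1}^2<\epsilon<E_{q,k}^2$, then $n_q(N,\epsilon)=\Theta(N^{1/k})$. In all cases,*

$$n_q(N,\epsilon)=\Omega\big(N^{1/(1+3q\sqrt\epsilon)}\big),\qquad n_q(N,\epsilon)=O\big(N^{1/\lceil q\sqrt\epsilon/160\rceil}\big).$$

*The implied constants may depend on $q$ and $\epsilon$.*

Table 1: **The worst-case exponent depends on the target excess risk.** Here $E_{5,2}$ is the positive root of $E^4(1+E)=256/3125$, so $E_{5,2}^2\approx0.235$.

| Order $q$ | $\Theta(N)$ supports | $\Theta(N^{1/2})$ supports | $\Theta(N^{1/3})$ supports |
|---|---|---|---|
| 1, 2 | $0<\epsilon<1$ | none | none |
| 3, 4 | $0<\epsilon<1/9$ | $1/9<\epsilon<1$ | none |
| 5, 6 | $0<\epsilon<1/25$ | $1/25<\epsilon<E_{5,2}^2$ | $E_{5,2}^2<\epsilon<1$ |

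## 4 LATENT CODES WITH UNKNOWN RELIABILITY

Let inputs lie in $\mathbb F_2^r$, and write $\chi_z(x)=(-1)^{\langle z,x\rangle}$. A task is a uniform code $z\in\mathbb F_2^r$ together with an independent reliability $\theta$. We use two label models:

- **Flips.** Here $\theta\in I=[-1,1]$, and each label is a sign with mean $\theta\chi_z(x)$.
- **Erasures.** Here $\theta\in I=[0,1]$, and each label is $\chi_z(x)$ with probability $\theta$ and zero otherwise.

A *route* is a set $S$ of supports with $\bigoplus_{i\in S}X_i=X_*$. Let $k_{\min}$ be the least route size, or $\infty$ if there is no route.

**Lemma 5 (Route length and approximation).** *Fix $s\ge2$ and either label model. Let $\Delta$ be the uniform distance on $I$ from $x$ to $\operatorname{span}\{x^j:s\le j\le q\}$. There is a prior on $\theta$ with at most $q+1$ atoms such that, for every $r$, $n$ and input law,*

$$R(\mathcal V_q)-R^\circ\ge\Delta^2\Pr(k_{\min}\ge s).$$

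The product along a route of size $j$ has mean $\theta^j\chi_z(X_*)$, whereas the target is $\theta\chi_z(X_*)$. Averaging over many routes removes variance but leaves this bias.

**Proposition 6 (The additive barrier at every order).** *Let latent inputs be uniform on $\mathbb F_2^r$ and observed through a fixed or independently drawn full-rank embedding. For each $q$ and each label model, there is a prior on $\theta$ with at most $q+1$ atoms such that, for all $r,n\ge1$,*

$$R(\mathcal V_q)-R^\circ\ge(1-2^{-r})^{n+1}\times\begin{cases}1/q^2&\text{for flips},\\ 1/(4q^4)&\text{for erasures}.\end{cases}$$

*For erasures, a polynomial-time predictor has $R(g)-R^\circ\le1/(4n)+16r^2/n^2$.*

These bounds allow $q$ to grow with $r$. On clean parity, order $r$ is already Bayes-optimal. With erasures, any polynomial order $q(r)$ needs $\Omega(2^r)$ supports to come within $1/(16q^4)$ of $R^\circ$, while elimination needs polynomially many.

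Theorem 3(a) applies Lemma 5 to BCH inputs, for which an unseen query has no route shorter than $2k+1$. Appendix A gives the proofs.

## 5 WHY IS NO FAMILY MUCH HARDER?

We outline the case $\sqrt N\ll n\ll N$. Fix the $d=n+1$ inputs, and let $a\in\mathbb R^d$ be the vector of label means divided by $\sqrt d$. Its component in a fixed subspace of dimension $o(d)$ can be estimated linearly. Remove as much as possible in this way, and call the remainder $\delta$.

The tensors $\delta\otimes\delta$ span at most $N=o(d^2)$ dimensions. A projection therefore denoises the tensor square of the observations. Contracting it with the observations gives a cubic estimator of $\|\delta\|^2\delta$, and higher degrees give $\|\delta\|^{2j}\delta$. A linear combination leaves an error whose norm is the absolute value of an odd polynomial in $x=\|\delta\|$ with linear term $x$. This is problem (2) for $k=1$: the norm of the remainder plays the role of the unknown reliability.

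For larger $k$, different parts of the signal become estimable at different tensor powers. We therefore add tensor factors one at a time, retaining the part that cannot yet be denoised. The task count permits at most $k$ retentions. Appendix B shows that the Taylor coefficients of this process in time yield order-$q$ predictors. Appendix C optimises their combination exactly for $k\le2$. For general $k$, it uses $O(q)$ coefficients to imitate running the process for time of order $q^2/k$, which leaves squared error $O(k^2/q^2)$.

## 6 DISCUSSION

On clean parity, interaction order alone determines the support exponent. Over all finite families, the controlling quantity is $q\sqrt\epsilon$. A single unknown scalar can make every fixed order as costly as additive prediction, up to constants, while efficient inference remains possible. Varying the noise level between episodes thus gives a benchmark on which low risk certifies interactions beyond any prescribed order.

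The upper bounds are asymptotic, provide no convergence rate, and make no claim about computing the coefficients. For $k\ge3$ and $q>2k$, we do not know whether the limit is exactly $E_{q,k}^2$. Our examples can be noiseless when $q\le2k$, but use noise on the lower steps. Whether noiseless sign labels attain those steps remains open.

## A PROOFS FOR THE LOWER BOUNDS AND SUPPORT REQUIREMENTS

We use three classical inequalities for a polynomial $p$ of degree at most $q$:

- Bernstein: $|p'(0)|\le q\|p\|_{[-1,1]}$.
- Markov: $|p'(0)|\le2q^2\|p\|_{[0,1]}$.
- Bernstein–Walsh: $|p(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^q\|p\|_{[-1,1]}\le e^{q|\zeta|}\|p\|_{[-1,1]}$ for complex $\zeta$.

### A.1 STEP HEIGHTS

*Proof of Lemma 2.* The cases $k=0$ and $q\le2k$ are immediate. Taking odd parts shows that the error polynomial $p$ in (2) can be chosen odd. For $k=1$, Bernstein's inequality gives $\|p\|\ge1/\bar q$. The Chebyshev polynomial $\pm T_{\bar q}/\bar q$ attains this value.

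For $q>2k\ge2$, put $E=E_{q,k}$ and $\rho=2k/q<1$. The function $p(\zeta)-\zeta$ vanishes to order at least $2k+1$ at zero and has modulus at most $Ee^{2k}+\rho$ on $|\zeta|=\rho$. The maximum principle, applied to $(p(\zeta)-\zeta)/\zeta^{2k+1}$ at $\zeta=\rho/e$, gives

$$\rho/e\le E+(Ee^{2k}+\rho)e^{-2k-1}.$$

Hence $E\ge\rho(1-e^{-1})/e\ge k/(3q)$. □

For $E_{5,2}$, the optimal $x-cx^5$ balances its interior maximum $\frac45(5c)^{-1/4}$ against its endpoint error $c-1$. This gives the equation in Table 1.

### A.2 UNKNOWN RELIABILITY

*Proof of Lemma 5.* Let $\mathcal P$ be the stated span, which has dimension at most $q-1$. Hahn–Banach gives a signed measure of total variation one that annihilates $\mathcal P$ and integrates $x$ to $\Delta$. By Carathéodory's theorem, there are at most $q+1$ points $\theta_j$, signs $\sigma_j$ and probability weights $\nu_j$ with

$$\sum_j\nu_j\sigma_j\big(\theta_j-p(\theta_j)\big)=\Delta\qquad\text{for all }p\in\mathcal P.$$

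Under the prior $\nu$, Cauchy–Schwarz gives $\mathbb E(\theta-p(\theta))^2\ge\Delta^2$ for all $p\in\mathcal P$.

Condition on $H$. A sum $g$ of functions of at most $q$ labels is a combination of monomials $\prod_{i\in S}Y_i\prod_{i\in T}Y_i^2$, with $S,T$ disjoint and $|S|+|T|\le q$. For flips, take $T=\emptyset$. Given $(z,\theta)$, this monomial has mean $\theta^{|S|+|T|}\chi_z(\bigoplus_{i\in S}X_i)$. Multiplying by $\chi_z(X_*)$ and averaging over $z$ gives zero unless $S$ is a route.

On $\{k_{\min}\ge s\}$, the function $p_H(\theta)=\mathbb E[g\chi_z(X_*)\mid H,\theta]$ therefore lies in $\mathcal P$. Jensen's inequality gives

$$\mathbb E\big[(g-\theta\chi_z(X_*))^2\mid H\big]\ge\mathbb E_\theta\big(p_H(\theta)-\theta\big)^2\ge\Delta^2.$$

Average over $H$, use (1), and pass to $L^2$ limits. □

*Proof of Proposition 6.* Revealing the embedding only helps the predictor, so the lower bounds may be proved in latent coordinates. Take $s=2$. Then $\Pr(k_{\min}\ge2)=(1-2^{-r})^{n+1}$. Bernstein's and Markov's inequalities give $\Delta\ge1/q$ and $\Delta\ge1/(2q^2)$ respectively.

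For erasures, let $\hat\theta$ be the unerased fraction of supports. If the unerased inputs span the query, compute $\chi_z(X_*)$ by elimination and output $\hat\theta\chi_z(X_*)$. Otherwise output zero. This uses only linear relations, which the embedding preserves.

The spanned case contributes at most $\mathbb E(\hat\theta-\theta)^2\le1/(4n)$ to (1). Given $\theta$, a union bound over nonzero dual vectors bounds the probability of the other case by $2^r(1-\theta/2)^n\le e^{r-n\theta/2}$. Its contribution is at most $16r^2/n^2$ if $\theta\le4r/n$, and at most $\theta^2e^{-n\theta/4}\le9/n^2$ otherwise. □

*Proof of Theorem 3(a).* Choose $\ell$ with $2^\ell/n\to\infty$, $2^\ell\le n^2$ and $2(q+1)2^{k\ell}\le N$. For uniform $u\in\mathbb F_{2^\ell}$, take the input

$$X=(1,u,u^3,\dots,u^{2k-1})\in\mathbb F_2^{1+k\ell}.$$

Suppose a nonempty set of distinct inputs sums to zero. By squaring, its power sums $\sum u^j$ vanish for every $0\le j\le2k$. The Vandermonde determinant forces the set to have at least $2k+2$ elements.

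The query differs from every support with probability at least $1-n2^{-\ell}\to1$. On this event, cancelling repeated inputs in a route shows that $k_{\min}\ge2k+1$. Lemma 5 for flips gives $R(\mathcal V_q)-R^\circ\ge(1-o(1))E_{q,k}^2$. The family has at most $N$ tasks, and their number is polynomial in $n$. Hence $R^\star-R^\circ\to0$ by (1). □

### A.3 SUPPORT REQUIREMENTS

*Proof of Corollary 4.* Suppose $\epsilon<E_{q,k}^2$. If $n_q/N^{1/k}\to0$ along a subsequence, choose $n\ge n_q$ with $n\to\infty$ and $n^k/N\to0$. This contradicts Theorem 3(a), so $n_q=\Omega(N^{1/k})$.

Suppose instead that $\epsilon$ exceeds the bound in (b) or (c) at index $k-1$. If $n_q/N^{1/k}$ were unbounded, there would be pairs $(N,n)$ with $N/n^k\to0$ and $\mathsf G_q(N,n)>\epsilon$, again a contradiction. So $n_q=O(N^{1/k})$.

For the general bounds, take $k=\lfloor3q\sqrt\epsilon\rfloor+1$ and $k=\lceil q\sqrt\epsilon/160\rceil$ respectively. □

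## B FROM TASK COUNT TO POLYNOMIAL PREDICTORS

Throughout Appendices B and C, $d=n+1$, $N=o(d^{k+1})$ and $t=\lfloor(q-1)/2\rfloor$.

### B.1 REDUCTION TO FIXED INPUTS

Fix inputs $x_1,\dots,x_d$. Let $\mathrm{err}_i$ be the least mean squared error for predicting $a_\tau(x_i)$ by a polynomial of degree at most $q$ in the labels other than $Y_i$. Put $\mathrm{err}=d^{-1}\sum_i\mathrm{err}_i$.

The least-squares coefficients can be chosen measurably in the inputs, using a pseudoinverse. The resulting predictor is square-integrable, and truncating to inputs with bounded coefficients shows that it lies in $\mathcal V_q$. Exchangeability and (1) give $R(\mathcal V_q)-R^\star\le\mathbb E\,\mathrm{err}$. It therefore suffices to bound $\lim\mathrm{err}$ along any sequence of families and fixed inputs for which it converges.

Draw independent uniform bits $b_i\in\{0,1\}$, and define

$$a=d^{-1/2}\big(a_\tau(x_i)\big)_i,\qquad y=d^{-1/2}(2b_iY_i)_i,\qquad\xi=y-a.$$

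The Euclidean norms of $a$ and $y$ are at most $1$ and $2$. Given $\tau$, the coordinates of $\xi$ are independent, centred and bounded by $3/\sqrt d$. From here on, norms of random vectors are $L^2$ norms.

For any polynomial map $f:\mathbb R^d\to\mathbb C^d$ of degree at most $q$, and any vector $F$ depending only on $\tau$,

$$\sqrt{\mathrm{err}}\le\|F-a\|+\sqrt2\,\|f(y)-F\|.\tag{3}$$

Indeed, given $b_i=0$, the value $\sqrt d\operatorname{Re}f_i(y)$ is a randomised polynomial in the other labels. Thus $\mathrm{err}\le\sum_i\mathbb E[|f_i(y)-a_i|^2\mid b_i=0]$. Apply Minkowski's inequality. The conditioning leaves the law of $F-a$ unchanged and at most doubles the mean of $|f_i(y)-F_i|^2$.

### B.2 THIN PROJECTIONS

Fix a nonprincipal ultrafilter on the sequence, and take all limits in $d$ along it. For a finite set $S$ of tensor factors, called *registers*, let $\mathcal K_S$ be the Hilbert ultraproduct of the spaces of random tensors in $(\mathbb C^d)^{\otimes S}$. Its elements are $L^2$-bounded sequences, with the limiting inner product, modulo sequences of limiting norm zero. Let $\mathcal F_S$ be the closed subspace represented by functions of $\tau$ alone.

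Let $C_i$ insert $a$ in a new register $i$. It has norm at most one, and $C_i^*$ contracts that register with $a$. For a set or list $L$, write $C_L=\prod_{i\in L}C_i$. We abbreviate $J\cup\{i\}$ to $J+i$.

A sequence $B$ of deterministic orthogonal projections on $(\mathbb C^d)^{\otimes J}$ is *thin* if $\operatorname{rank}(B)/d^{|J|}\to0$. It acts on $\mathcal K_S$ for every $S\supseteq J$. Thin projections are directed by inclusion, because the sum of two thin ranges is thin. The decreasing net $1-B$ therefore converges strongly to an orthogonal projection $Q_J$. We use four properties.

1. $Q_\emptyset=1$, and $Q_{J'}\le Q_J$ for $J\subseteq J'$, since $B\otimes I$ is thin whenever $B$ is.
2. $Q_J$ preserves $\mathcal F_S$, and its definition respects relabelling of registers.
3. $Q_J$ commutes with $C_i$ and $C_i^*$ for $i\notin J$, and with $Q_{J'}$ for $J'$ disjoint from $J$. These identities hold before taking strong limits.
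4. If $|J|>k$, then $Q_J=0$ on $\mathcal F_J$. A function of $\tau$ takes at most $N$ values, and the projection onto their span is thin.

Call $F\in\mathcal F_{\{0\}}$ *estimable* if it lies in the closure, in $\mathcal K_{\{0\}}$, of bounded sequences $f(y)$ with $f$ deterministic and of degree at most $q$. Estimable vectors form a linear space. By (3),

$$\lim\sqrt{\mathrm{err}}\le\|a-F\|\qquad\text{for every estimable }F.\tag{4}$$

### B.3 CANCELLATION OF NOISE

Let $D$ be a noncommutative polynomial in the $Q_J$, $J\subseteq S$. *Deleting $i$* means replacing each $Q_J$ in this expression by $Q_{J\setminus\{i\}}$.

**Lemma 7 (Noise cancellation).** *Let $S=\{0,\dots,m\}$ with $m\le t$. If deleting any one $i\in S$ turns $D$ into the zero operator, then $C_{[m]}^*Da^{\otimes S}$ is estimable.*

*Proof.* Let $\mathcal N_i\subseteq\mathcal K_S$ be the closed span of sequences $\Phi$ satisfying

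$$\mathbb E\,\Phi\Phi^*\preceq\Sigma\otimes I_i/d,\tag{5}$$

where $\Sigma\succeq0$ acts on the other registers and has bounded trace.

**Noise lies in $\mathcal N_i$.** Consider $\xi^{\otimes T}\otimes a^{\otimes(S\setminus T)}$ with $i\in T$. Removing the entries of $\xi^{\otimes T}$ that have a repeated index changes it by $O(d^{-1/2})$ in norm. Call the remaining tensor $\Xi$. Given $\tau$, products over different index sets are orthogonal, and each set has $|T|!$ orderings. Hence

$$\mathbb E[\Xi\Xi^*\mid\tau]\preceq|T|!\,(9/d)^{|T|}I.$$

Tensoring with the remaining factors and averaging over $\tau$ gives (5).

**On $\mathcal N_i$, register $i$ can be deleted.** Let $i\notin J$. Applying $1-B'$, for thin $B'$ on $J$, preserves the form (5). So $Q_J$ preserves $\mathcal N_i$.

Now let $B$ be thin on $J+i$. Put $\kappa=\operatorname{rank}(B)/d^{|J|+1}\to0$ and $\bar B=d^{-1}\operatorname{tr}_iB$, where $\operatorname{tr}_i$ is the partial trace. The spectral projection $B_0$ of $\bar B$ onto eigenvalues above $\sqrt\kappa$ has rank at most $\sqrt\kappa\,d^{|J|}$, so it is thin. For every thin $B'\ge B_0$ and every $\Phi$ satisfying (5),

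$$\|B(1-B')\Phi\|^2\le\operatorname{tr}\big[\Sigma(1-B')\bar B(1-B')\big]\le\sqrt\kappa\operatorname{tr}\Sigma\to0.$$

Taking the strong limit in $B'$ gives $BQ_J\Phi=0$. Since $B$ was arbitrary,

$$Q_{J+i}\Phi=Q_{J+i}Q_J\Phi=Q_J\Phi.$$

Thus $Q_{J+i}=Q_J$ on the invariant space $\mathcal N_i$, and the hypothesis implies that $D$ vanishes there. Expanding $y=a+\xi$ yields $Dy^{\otimes S}=Da^{\otimes S}$.

**Realisation by polynomials.** Multiplication is strongly continuous on bounded sets of operators. Replacing each $Q_J$ by a suitable $1-B_J$ therefore gives deterministic matrices $M$ with $My^{\otimes S}$ arbitrarily close to $Da^{\otimes S}\in\mathcal F_S$.

Contract registers $1,\dots,m$ of $My^{\otimes S}$ with $y$. This operation has norm at most $2^m$ and produces a polynomial of degree at most $2m+1\le q$. If a tensor depends only on $\tau$, contracting one register with $\xi$ multiplies its norm by at most $3/\sqrt d$. On $\mathcal F_S$, we can therefore replace contraction with $y$ by contraction with $a$, one register at a time. The polynomials thus approach $C_{[m]}^*Da^{\otimes S}$. □

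### B.4 A RECURSION THAT CANCELS

Fix $\alpha\in[0,1]$. For a set $J$ and a disjoint list of distinct registers, neither containing $0$, define

$$D(J;\emptyset)=Q_{J+0},$$

$$D(J;i,L)=\alpha Q_{J+i}D(J;L)+(1-\alpha)D(J;L)Q_{J+i}-D(J+i;L).\tag{6}$$

Every index set occurring in $D(J;L)$ contains $J$, so $Q_JD(J;L)=D(J;L)Q_J=D(J;L)$.

Deleting the first list element $i$ therefore makes (6) zero. By induction, so does deleting any later element. Deleting $0$ turns $D(J;i)$ into $Q_{J+i}-Q_{J+i}=0$, and induction extends this to every nonempty list. Set

$$u_m=C_{[m]}^*D(\emptyset;1,\dots,m)C_{[m]}a.$$

Lemma 7 shows that $u_1,\dots,u_t$ are estimable. Applied to $1-Q_{\{0\}}$, it shows that $a-u_0$ is estimable. If $k=0$, property 4 gives $u_0=0$, and (4) proves Theorem 3(b,c). Assume $k\ge1$ from now on.

Define

$$A_j=Q_{[j+1]}C_{j+1},\qquad W_j=A_j^*A_j,\qquad\Pi_j=Q_{[j]+0}.$$

The operators $A_j$ and $W_j$ act on $\mathcal F_{[j]}$ and on $\mathcal F_{[j]+0}$, and commute with $C_0$. Write $\mathbf 1\in\mathcal F_\emptyset$ for the constant function, so $a=C_0\mathbf 1$. Relabelling and property 4 give, for $\phi\in\mathcal F_{[j]}$,

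$$\|\Pi_jC_0\phi\|=\|A_j\phi\|,\qquad\text{and both sides vanish if }j\ge k.\tag{7}$$

On tuples $Z=(Z_0,\dots,Z_{k-1})$, with $Z_j$ a bounded operator on $\mathcal F_{[j]+0}$ and $Z_k=0$, define

$$(\mathcal LZ)_j=\alpha W_jZ_j+(1-\alpha)Z_jW_j-A_j^*Z_{j+1}A_j.$$

In the maximum operator norm, $\|\mathcal L\|\le2$. Left and right multiplication by $W_j$ commute and have spectrum in $[0,1]$. Since $\mathcal L$ is block triangular, its spectrum also lies in $[0,1]$. For $f$ holomorphic near $[0,1]$, put

$$\Lambda(f)=\big(f(\mathcal L)\Pi\big)_0\,a,\qquad\Pi=(\Pi_0,\dots,\Pi_{k-1}).$$

**Proposition 8 (Reduction to one polynomial).** *For every $\alpha\in[0,1]$ and every polynomial $P$ of degree at most $t$ with $P(0)=1$, we have $\lim\sqrt{\mathrm{err}}\le\|\Lambda(P)\|$.*

*Proof.* Let $Z_j^{(m)}=C_L^*D([j];L)C_L$, where $L$ is any list of $m$ new registers. Then $Z_j^{(0)}=\Pi_j$. Contracting (6), with $i=j+1$, and using property 3 gives

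$$Z_j^{(m+1)}=\alpha W_jZ_j^{(m)}+(1-\alpha)Z_j^{(m)}W_j-A_j^*Z_{j+1}^{(m)}A_j.$$

So $u_m=Z_0^{(m)}a$ is a combination of terms $V'\Pi_jVa$, where $V,V'$ are products of the $A_l$ and their adjoints. Since $Va=C_0V\mathbf 1$, terms with $j\ge k$ vanish by (7). The remaining terms give $u_m=\Lambda(x^m)$. Hence $a-\Lambda(P)$ is estimable, and (4) applies. □

## C CHOOSING THE POLYNOMIAL

### C.1 THE EXACT STEPS

*Proof of Theorem 3(b).* We may assume $q>2k$, since $\mathsf G_q\le1$. Put $E=E_{q,k}$, and write an odd extremal polynomial in (2) as $xp(x^2)$. Then

$$\deg p\le t,\qquad p(v)=1+O(v^k),\qquad v\,p(v)^2\le E^2\quad(0\le v\le1).$$

Take $\alpha=0$. Let $w=C_i^*Q_{\{i\}}C_i$ for a new register $i$. This extends $W_0$ to every $\mathcal F_S$ and commutes with all operators above.

**The case $k=1$.** Here $\Lambda(p)=\Pi_0C_0p(w)\mathbf 1$. By (7), its squared norm is $\langle\mathbf 1,w\,p(w)^2\mathbf 1\rangle\le E^2$.

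**The case $k=2$.** Define

$$P(x)=x\int_x^1p(v)v^{-2}\,dv,\qquad P[x,x']=\frac{P(x)-P(x')}{x-x'},\qquad\tilde P(x,x')=P(x)-xP[x,x'].$$

Because $p$ has no linear term, $P$ is a polynomial of degree at most $t$ with $P(0)=1$. Integrating the bound on $p$ gives $P(x)^2\le4E^2/(9x)\le E^2/(2x)$. For $0<x'<x\le1$,

$$\tilde P(x,x')=\frac{P(x')/x'-P(x)/x}{1/x'-1/x}$$

is the average of $p(1/s)$ over $s\in[1/x,1/x']$. Since $p(1/s)^2\le E^2s$, Jensen's inequality gives $\tilde P^2\le\frac12E^2(1/x+1/x')$. Combining these bounds and using continuity,

$$(x-x')P(x)^2+x'\tilde P(x,x')^2\le E^2\qquad(0\le x'\le x\le1).\tag{8}$$

Put $W=W_1$, $\delta=\Pi_0a$ and $\phi=A_0\mathbf 1$. The operators $w,W$ commute. They satisfy $0\le W\le w\le1$, because $Q_{\{1,2\}}\le Q_{\{2\}}$. Iterating $\mathcal L$ and using $\Pi_1=\Pi_1Q_{\{0\}}$ gives

$$\Lambda(P)=P(w)\delta-A_0^*\Pi_1P[w,W]A_0\delta.\tag{9}$$

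Since $A_0^*A_0=w$, it follows that $w\Lambda(P)=A_0^*\Phi$, where

$$\Phi=(1-\Pi_1)P(w)A_0\delta+\Pi_1\tilde P(w,W)A_0\delta.$$

For real continuous $f$, the vector $f(w,W)A_0\delta=Q_{\{0\}}C_0f(w,W)\phi$ has squared norm $\langle\phi,wf^2\phi\rangle$. By (7), its projection under $\Pi_1$ has squared norm $\langle\phi,Wf^2\phi\rangle$.

Let $h=(w+\gamma)^{-1}$ with $\gamma>0$, so that $\|A_0h^{1/2}\|\le1$. The two terms of $\Phi$ are orthogonal, and (8) gives

$$\begin{aligned}\|hw\Lambda(P)\|^2\le\|h^{1/2}\Phi\|^2&=\big\langle\phi,h\big[(w-W)P(w)^2+W\tilde P(w,W)^2\big]\phi\big\rangle\\&\le E^2\langle\mathbf 1,hw\mathbf 1\rangle\le E^2.\end{aligned}$$

Finally, $\|(1-hw)\delta\|^2=\langle\mathbf 1,\gamma^2h^2w\mathbf 1\rangle\le\gamma/4$. By (9), $hw\Lambda(P)\to\Lambda(P)$ as $\gamma\to0$. Proposition 8 completes both cases. □

### C.2 AN ESTIMATE IN COMPLEX TIME

For general $k$, take $\alpha=1/2$ and write $u(s)=\Lambda(x\mapsto e^{-sx})$.

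**Lemma 9 (At most $k$ retentions).** *If $|\omega|=1$ and $c=\operatorname{Re}\omega>0$, then*

$$\int_0^\infty\|u(\omega s)\|^2\,ds\le k\,c^{1-2k}.$$

*Proof.* Put

$$K_j^\omega=e^{-\omega s_jW_j/2}A_{j-1}\cdots A_0e^{-\omega s_0W_0/2}.$$

Let $\int_{(j,s)}$ denote integration over nonnegative $s_0,\dots,s_j$ with sum $s$, against $ds_0\cdots ds_{j-1}$. For $j=0$ it is evaluation at $s_0=s$. Duhamel's formula, iterated in the off-diagonal part of $\mathcal L$, gives

$$u(\omega s)=\sum_{j<k}\omega^j\int_{(j,s)}(K_j^{\bar\omega})^*\,\Pi_jK_j^\omega a.\tag{10}$$

Differentiation in $s$ verifies, for every vector $v$, the identity

$$\|e^{-\omega sW_j/2}v\|^2+c\int_0^s\|A_je^{-\omega s'W_j/2}v\|^2\,ds'=\|v\|^2,$$

and the same holds for $\bar\omega$. Applying it successively at each level gives

$$\sum_{j<k}c^j\int_{(j,s)}\|K_j^{\bar\omega}v\|^2\le\|v\|^2,\qquad\int_{[0,\infty)^{j+1}}\|A_jK_j^\omega\mathbf 1\|^2\le c^{-j-1}.$$

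Pair (10) with a unit vector $v$. Cauchy–Schwarz, the first inequality and (7) yield

$$\|u(\omega s)\|^2\le\sum_{j<k}c^{-j}\int_{(j,s)}\|A_jK_j^\omega\mathbf 1\|^2.$$

By the second inequality, the integral over $s$ is at most $\sum_{j<k}c^{-2j-1}\le kc^{1-2k}$. □

Let $G(x)=((x-\mathcal L)^{-1}\Pi)_0a$. For $x\notin[0,\infty)$, write $-x=|x|\bar\omega^2$ with $c=\operatorname{Re}\omega>0$. The spectrum of $\omega(\mathcal L-x)$ lies in the open right half-plane, so

$$G(x)=-\omega\int_0^\infty e^{-s|x|\bar\omega}u(\omega s)\,ds.$$

Lemma 9 and Cauchy–Schwarz give the first bound below. The Neumann series gives the second:

$$\|G(x)\|\le\sqrt{\frac{k}{2|x|}}\;c^{-k},\qquad\|G(x)\|\le1\quad\text{whenever }|x|\ge3.\tag{11}$$

### C.3 POLYNOMIAL EXTRAPOLATION

*Proof of Theorem 3(c).* Assume $q\ge160k$, since otherwise the bound is trivial. Set

$$b=\Big\lfloor\frac{q-1}{8k}\Big\rfloor\ge\frac{19q}{160k},\qquad\sigma=\frac3b\le\frac12,\qquad\lambda=4\sinh^2(2\sigma).$$

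**A rational function with small error.** Let

$$h(x)=\frac1k\sum_{j=k+1}^{2k}\Big(\frac{\lambda}{\lambda+x}\Big)^j.$$

This is the Laplace transform of the probability density

$$\mu(s)=\frac\lambda k\sum_{j=k+1}^{2k}e^{-\lambda s}\frac{(\lambda s)^{j-1}}{(j-1)!}\le\frac\lambda k.$$

Thus $\Lambda(h)=\int_0^\infty\mu(s)u(s)\,ds$. Lemma 9 with $\omega=1$ gives

$$\|\Lambda(h)\|\le\sqrt{\lambda/k}\,\sqrt k=\sqrt\lambda\le5\sigma.\tag{12}$$

**Removing the pole.** Define

$$\eta(x)=\frac{T_b(1-x/2)}{T_b(1+\lambda/2)},\qquad\psi=\sum_{j<2k}\binom{4k}{j}(1-\eta)^j\eta^{4k-j}.$$

We have $\eta(-\lambda)=1$, and the binomial theorem shows that $(1-\eta)^{2k}$ divides $1-\psi$. Hence $P_0=h(1-\psi)$ is a polynomial of degree at most $4kb\le t$.

**Bounding the correction.** Consider the ellipse

$$x=4\sin^2\vartheta,\qquad\vartheta=\varphi+i\sigma,\qquad|\varphi|\le\pi/2.$$

It encloses $[0,1]$ and excludes $-\lambda$. Put $\varrho=|\sin\vartheta|/\sinh\sigma$. Since $|\sin\vartheta|^2=\sin^2\varphi+\sinh^2\sigma$, we have $\varrho\ge1$.

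On the ellipse, $T_b(1-x/2)=\cos(2b\vartheta)$. Therefore, on and inside it,

$$|\eta|\le\frac{\cosh6}{\cosh12}\le\frac1{200},\qquad|\psi|\le(8|\eta|)^{2k}\le25^{-2k}.$$

Next, $\lambda+x=4\sin(\varphi+3i\sigma)\sin(\varphi-i\sigma)$ has modulus at least $|x|$. Thus $|\lambda/(\lambda+x)|\le4\cosh^2\sigma/\varrho^2\le6/\varrho^2$, and

$$|h|\le6^{2k}\varrho^{-2k-2}.$$

For $|\varphi|\le\pi/3$, the quantity $c$ in (11) equals $\cos\varphi/\varrho\ge1/(2\varrho)$. Elsewhere $|x|\ge3$. Also $|dx|=8|\sin\vartheta\cos\vartheta|\,d\varphi$, where both trigonometric factors have modulus at most $\cosh\sigma\le1.13$. On both parts of the ellipse, (11) therefore gives

$$\|G(x)\|\,|dx|\le6\sqrt k\,(2\varrho)^k\,d\varphi.$$

Cauchy's formula $\Lambda(h\psi)=\frac1{2\pi i}\oint h\psi G\,dx$ now yields

$$\|\Lambda(h\psi)\|\le\sqrt k\Big(\frac{72}{625}\Big)^k\int_{-\pi/2}^{\pi/2}\varrho^{-2}\,d\varphi=\sqrt k\Big(\frac{72}{625}\Big)^k\pi\tanh\sigma\le\frac\sigma2.\tag{13}$$

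**Normalisation.** Since $h(0)=1$, we have $|P_0(0)-1|\le1/625$. Put $P=P_0/P_0(0)$. By (12) and (13),

$$\|\Lambda(P)\|\le6\sigma=\frac{18}{b}\le\frac{160k}{q}.$$

Proposition 8 completes the proof. □
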